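# How Accurate Can a Smooth Lagrangian Be with Too Few Dual Variables?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a local solution of a smooth program at which the active gradients are independent, the second order condition of Gould and Howe holds, and $d$ active constraints have zero multipliers. Small right-hand sides $b$ then produce $2^d$ active sets. We determine how accurately the solution and its multipliers can be reproduced by a $C^r$ function, $r\ge2$, of $x$, $b$ and $p$ auxiliary variables that converge as $b\to0$. Every such function singles out one active set. On an active set at Hamming distance $h>p$ from it, a relative error $O(\varepsilon(|b|))$, with $\varepsilon$ monotone and tending to zero, requires
$$\int_0^1\rho^{p/(r-1)}\,\varepsilon(\rho)^{p-h}\,\frac{d\rho}{\rho}<\infty .$$
Conversely, any errors that pass this test are attained by a single function, which is also exact wherever $h\le p$. The same test, with $h$ the number of the $d$ constraints that become slack, governs penalty functions that approximate the solution and the optimal value by joint maximization over a compact set.

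## I. Introduction

A constrained maximum can be turned into an unconstrained one by giving each constraint a dual variable. For equations these variables can be eliminated with no loss of smoothness. This paper measures what is lost when one tries to economize on them for inequalities.

We study the programs

$$(\mathrm P_b):\qquad \text{maximize } f(x),\ \text{ subject to } g(x)\le b,$$

where $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ are $C^\infty$. Let $(x^*,\lambda^*)$ be a Kuhn-Tucker pair of $(\mathrm P_0)$, and put

$$I=\{i:g_i(x^*)=0\},\qquad B=\{i:\lambda_i^*>0\},\qquad D=I\setminus B,\qquad d=|D|\ge1 .$$

Let $H$ be the Hessian of $f-\lambda^*\cdot g$ at $x^*$. Two assumptions are in force throughout.

(i) The gradients $\nabla g_i(x^*)$, $i\in I$, are linearly independent.

(ii) $\xi^TH\xi<0$ for every $\xi\neq0$ orthogonal to all $\nabla g_i(x^*)$, $i\in B$.

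The second is condition $D_4$ of Gould and Howe [1]. By Robinson's theorem [2], for small $b$ the program $(\mathrm P_b)$ has exactly one Kuhn-Tucker pair $(x(b),\lambda(b))$ near $(x^*,\lambda^*)$. This pair is Lipschitz in $b$, and $x(b)$ is a local solution. Write $v(b)=f(x(b))$. The small right-hand sides are covered by the $2^d$ regions

$$R_S=\{b:\ g_i(x(b))=b_i\ \ (i\in S),\quad \lambda_i(b)=0\ \ (i\in D\setminus S)\},\qquad S\subseteq D .$$

Gould and Howe use the extended Lagrangian

$$P=f(x)-\sum_i\beta_i\,[\exp(k(g_i(x)-b_i))-1].\tag{1.1}$$

They prove that for $b=0$, large $k$ and $\beta=\lambda^*/k$, it is stationary at $x^*$ with negative definite Hessian. By continuity one $k$ serves for all small $b$. With $\beta=\lambda(b)/k$, the point $x(b)$ is then a local maximizer of $P$, and $\nabla_bP=\lambda(b)$ there. They point out that $\beta$ has to be supplied, whereas Fletcher's function for equations [3] needs no such information.

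How well can one do if (1.1) may be replaced by any smooth function, but only $p$ numbers may be supplied? Call $\varepsilon:(0,\infty)\to(0,1]$ a *gauge* if it is nondecreasing and $\varepsilon(0+)=0$.

**DEFINITION.** Let $F(x,y,b)$ be $C^r$ near $(x^*,0,0)\in\mathbb R^n\times\mathbb R^p\times\mathbb R^m$. It has *accuracy $\varepsilon$ on $R_S$* if for all small nonzero $b\in R_S$ there are points $(x_b,y_b)$, with $y_b\to0$ as $b\to0$, at which

$$\nabla_xF=0,\qquad |x_b-x(b)|+|\nabla_bF-\lambda(b)|\le C\,|b|\,\varepsilon(|b|).\tag{1.2}$$

It is *exact on $R_S$* if this holds with $C=0$.

The function may be built from the data in any way, and $y_b$ may be chosen with full knowledge of the solution. Constants such as $k$ stay fixed as $b\to0$. The answer is expressed by the condition

$$\int_0^1\rho^{p/(r-1)}\,\varepsilon(\rho)^{p-h}\,\frac{d\rho}{\rho}<\infty .\tag{1.3}$$

It will be shown that for $r\ge2$ every $F$ has a *center* $S_0\subseteq D$ with the following property. If $h=|S\triangle S_0|$ exceeds $p$, then accuracy $\varepsilon$ on $R_S$ forces (1.3). There is no other restriction. A smooth function thus contains a guess of the active set, and each auxiliary variable can correct one mistake in the guess. When there are more mistakes than variables, the critical order of the error is

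$$|b|^{\,1+\frac{p}{(r-1)(h-p)}} .$$

The closest earlier work constructs exact functions. Fletcher's extension to inequalities [4] is not differentiable. The functions of Glad and Polak [5] and of Di Pillo and Grippo [6] are $C^1$, but in general not $C^2$. Squared slack variables restore smoothness at the price of one variable per inequality [7], [8], while Estrin et al. [9] keep the bounds as explicit constraints. The function of Huyer and Neumaier [10] has only one extra variable, but is singular where that variable takes its optimal value; see [11]. On the negative side, Bertsekas [12] showed that exact penalty terms depending only on constraint values are generally nondifferentiable. We know of no published determination of the accuracy attainable with $p<d$.

Section II contains the main theorem, and Section III its consequences. Section IV treats functions in which $y$ is found by maximization. An example follows in Section V, and an application to random right-hand sides in Section VI.

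## II. Results

Here $r\ge2$ and $p\ge0$ are integers. The letters $C$ and $c$ denote positive constants that may change from line to line.

For $S\subseteq D$, assumptions (i) and (ii) make the Jacobian of the system

$$\nabla f(x)=\sum_i\lambda_i\nabla g_i(x),\qquad g_i(x)=b_i\ \ (i\in B\cup S),\qquad\lambda_i=0\ \ (i\notin B\cup S)\tag{2.1}$$

nonsingular at $(x^*,\lambda^*)$. Hence (2.1) has a smooth solution $(x_S(b),\lambda_S(b))$ for all small $b$. It equals $(x(b),\lambda(b))$ on $R_S$.

Let $J$ be the Jacobian of $g$ at $x^*$. To a direction $e\in\mathbb R^m$ attach

$$\xi=x_S'(0)e,\qquad\mu=\lambda_S'(0)e,\qquad\sigma=e-J\xi .$$

Then $H\xi=J^T\mu$, the vector $\sigma$ vanishes on $B\cup S$, and $\mu$ vanishes off $B\cup S$. So $\pi_S(e)=(\sigma_D,\mu_D)$ lies in the $d$-dimensional space

$$\Pi_S=\{(\sigma,\mu)\in\mathbb R^D\times\mathbb R^D:\ \sigma_S=0,\ \mu_{D\setminus S}=0\}.$$

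The map $\pi_S$ is onto $\Pi_S$. Indeed, given $(\sigma_D,\mu_D)\in\Pi_S$, solve the nonsingular system $H\xi-J_B^T\mu_B=J_D^T\mu_D$, $J_B\xi=0$, extend $\sigma_D$ by zeros, and take $e=J\xi+\sigma$. In particular the open cone

$$\mathcal C_S=\{e:\ \mu_i>0\ \ (i\in S),\quad\sigma_i>0\ \ (i\in D\setminus S)\}$$

is nonempty. Each of its members has a conical neighborhood whose sufficiently short vectors lie in $R_S$.

Given $F$, define a linear map by

$$M_Se=(F_{xx}\xi+F_{xb}e,\ \ F_{bx}\xi+F_{bb}e-\mu),$$

where the second derivatives are taken at $(x^*,0,0)$.

**LEMMA 1.** There is a set $S_0\subseteq D$ such that $\operatorname{rank}M_S\ge|S\triangle S_0|$ for every $S\subseteq D$.

**PROOF:** Suppose $M_Se=0$ and $M_{S'}e'=0$. Evaluating the Hessian of $F$ on $(\xi,e)$ and $(\xi',e')$ in both orders gives $e'\cdot\mu=e\cdot\mu'$. Since $e'\cdot\mu=\sigma'\cdot\mu+\xi'^TH\xi$ and $H$ is symmetric,

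$$\sigma'\cdot\mu=\sigma\cdot\mu' .\tag{2.2}$$

Only indices in $D$ contribute to these products. By bilinearity, (2.2) holds for any two members of $U=\sum_S\pi_S(\ker M_S)$.

The next step is Arnold's lemma on coordinate Lagrangian planes [13, §41], whose proof we recall. Let $W$ be the projection of $U$ on the $\sigma$-space. Choose $S_1\subseteq D$ so that $\sigma\mapsto\sigma_{S_1}$ is an isomorphism of $W$ onto $\mathbb R^{S_1}$. If $(\sigma,\mu)\in U\cap\Pi_{S_1}$, then $\sigma_{S_1}=0$, so $\sigma=0$. By (2.2), $\mu$ is orthogonal to $W$. Being supported on $S_1$, it vanishes. Thus $U\cap\Pi_{S_1}=\{0\}$.

Put $S_0=D\setminus S_1$. The space $\Pi_S\cap\Pi_{S_1}$ has dimension $|S\triangle S_0|$ and meets $\pi_S(\ker M_S)$ only in zero. Hence $\pi_S(\ker M_S)$ has codimension at least $|S\triangle S_0|$ in $\Pi_S$. Since $\pi_S$ is onto, this codimension is at most $\operatorname{rank}M_S$. □

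The second lemma limits how densely a smooth image can fill a cone of higher dimension. It uses Yomdin's method of replacing a map by Taylor polynomials on small cubes [14]. We need the following case of the covering bound for semialgebraic sets [15, Chapter 5].

> If $A:\mathbb R^p\to\mathbb R^h$ is polynomial of degree less than $q$, and $0<\eta\le1$, then $\{(t,A(t)):t\in[0,1]^p,\ |A(t)|\le3\}$ can be covered by $C\eta^{-p}$ balls of radius $\eta$, where $C$ depends only on $p,h,q$.

**LEMMA 2.** Let $h>p$, and let $\tau$ be a $C^{r-1}$ map from a neighborhood of a compact set $K\subset\mathbb R^p$ into $\mathbb R^h$. Suppose that, for a gauge $\varepsilon$,

$$\operatorname{dist}(z,\tau(K))\le C|z|\,\varepsilon(|z|)$$

for all small $z$ in a nonempty open cone. Then (1.3) holds.

**PROOF:** A single point cannot satisfy the hypothesis, so $p\ge1$. Put $q=r-1$. Enlarge $K$ to a finite union of grid cubes of side $\ell_0$. Repeated bisection gives the cubes of level $j$, of side $\ell_j=2^{-j}\ell_0$.

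Parametrize such a cube $Q$ by $t\in[0,1]^p$. Taylor's theorem gives $\tau=A_Q(t)+E_Q(t)$ on $Q$, where $A_Q$ is polynomial of degree less than $q$. Both the supremum and the Lipschitz constant of $E_Q$ are at most $M\ell_j^q$, with $M>0$ independent of $Q$ and $j$. Set $\rho_j=24M\ell_j^q$.

Call $Q$ *live* if $\min_Q|\tau|\le2\rho_j$. Call it *used* if, in addition, $\max_Q|\tau|\ge\rho_j/4$. Let $V_j$ be the total volume of the live cubes of level $j$, and $N_j$ the number of used ones. The parent of a live cube is live, so $V_j$ is nonincreasing.

(a) *There are few used cubes.* On the unit cube, the Lipschitz constant of a polynomial map of degree less than $q$ is at most a fixed multiple of its supremum. Hence we can fix $s\ge6$ so that this supremum is at most twice the supremum over any set meeting all dyadic subcubes of side $2^{-s}$.

If all descendants of $Q$ at level $j+s$ are live, it follows that

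$$\max_Q|\tau|\le2\Big(2\rho_{j+s}+\frac{\rho_j}{24}\Big)+\frac{\rho_j}{24}<\frac{\rho_j}4 .$$

So every used cube has a descendant at level $j+s$ that is not live. Therefore $N_j\ell_{j+s}^p\le V_j-V_{j+s}$. The right side telescopes, and

$$\sum_jN_j\,\rho_j^{p/q}<\infty .\tag{2.3}$$

(b) *Many used cubes are needed.* Fix a ball $\mathcal B$ in the cone on which $\frac12\le|z|\le1$, and put $\eta_j=\varepsilon(\rho_j)$. Every point of $\rho_j\mathcal B$ is within $C\eta_j\rho_j$ of some $\tau(y)$. For large $j$ we then have $\rho_j/4\le|\tau(y)|\le2\rho_j$, so $y$ lies in a used cube.

Apply the covering bound to $A_Q/\rho_j$, followed by the map $(t,a)\mapsto\rho_ja+E_Q(t)$, whose Lipschitz constant is at most $2\rho_j$. This covers $\tau(Q)\cap\{|z|\le2\rho_j\}$ by $C\eta_j^{-p}$ balls of radius $C\eta_j\rho_j$. Comparing volumes gives

$$\rho_j^h\le CN_j\,\eta_j^{-p}(\eta_j\rho_j)^h,$$

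that is, $N_j\ge c\,\eta_j^{p-h}$.

By (2.3), the series $\sum_j\rho_j^{p/q}\varepsilon(\rho_j)^{p-h}$ converges. Since $\rho_j$ is geometric and $\varepsilon$ is monotone, this is equivalent to (1.3). □

The converse uses the familiar device of adding small bumps on disjoint cubes. For its use with critical values of $C^r$ functions, where summability conditions also arise, see [14], [16].

**LEMMA 3.** Let $p\ge1$, and let $\Phi(z,u)$ be $C^\infty$ near the origin, with $\nabla_u\Phi(0,0)=0$. Let $\rho_\nu>0$ satisfy $\sum_\nu\rho_\nu^{p/(r-1)}<\infty$. Let $a_\nu$ be polynomial maps from $\mathbb R^p$ into the $u$-space, of degree at most two and with uniformly bounded coefficients. Then there is a map $\hat u(y,z)$, of arbitrarily small supremum, such that:

1. $\Phi(z,\hat u(y,z))$ is $C^r$ for $y\in\mathbb R^p$ and $z$ near $0$.
2. There are $y_\nu\to0$ and $\ell_\nu\to0$, with $\rho_\nu/\ell_\nu\to0$, such that for all large $\nu$,
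$$\hat u(y_\nu+\ell_\nu t,z)=\rho_\nu a_\nu(t)\qquad(|t|_\infty\le2,\ |z|\le\ell_\nu).$$
These points $y_\nu+\ell_\nu t$ lie in $[0,1]^p$.
3. If all $a_\nu\ge0$, then $\hat u\ge0$.

**PROOF:** A convergent positive series remains convergent after multiplication by factors that tend to infinity slowly enough. So we can choose powers of two $\ell_\nu$ with

$$\sum_\nu\ell_\nu^p<\infty,\qquad\rho_\nu/\ell_\nu^{r-1}\to0 .$$

Take $n_1<n_2<\cdots$ with $\sum_{\nu\ge n_i}(8\ell_\nu)^p\le2^{-ip}$. For $n_i\le\nu<n_{i+1}$, place cubes of side $8\ell_\nu$, largest first, as nonoverlapping dyadic subcubes of $[2^{-i},2^{1-i}]^p$. Let $y_\nu$ be their centers.

Let $\chi(t,z)$ be smooth with values in $[0,1]$, equal to one for $|t|_\infty\le2$, $|z|\le1$, and supported in $|t|_\infty\le3$, $|z|\le2$. Define

$$u_\nu(y_\nu+\ell_\nu t,z)=\rho_\nu a_\nu(t)\chi(t,z/\ell_\nu),\qquad\hat u=\sum_{\nu\ge n_1}u_\nu .$$

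Properties 2 and 3 hold, and $\hat u$ is small if $n_1$ is large.

Write $\Phi(z,u)=\Phi(z,0)+u\cdot\Gamma(z,u)$, with $\Gamma$ smooth and $\Gamma(0,0)=0$. In the variables $(t,z/\ell_\nu)$, on the support of $\chi$, the factor $u_\nu$ has $C^r$ norm $O(\rho_\nu)$. The factor $\Gamma(z,u_\nu)$ has $C^r$ norm $O(\ell_\nu+\rho_\nu)=O(\ell_\nu)$. In the variables $(y,z)$ their product therefore has $C^r$ norm $O(\rho_\nu\ell_\nu^{1-r})$, which tends to zero. The products have disjoint supports, so their sum converges in $C^r$. □

**THEOREM 1.** Assume (i) and (ii).

(a) For every $C^r$ function $F$ with $p$ auxiliary variables there is a set $S_0\subseteq D$ with the following property. If $F$ has accuracy $\varepsilon$ on $R_S$ and $h=|S\triangle S_0|>p$, then (1.3) holds.

(b) Let $S_0\subseteq D$ be arbitrary. Let $\mathcal S$ be a family of sets $S$ with $h=|S\triangle S_0|>p$, each with a gauge $\varepsilon_S$ satisfying (1.3). Then a single $C^r$ function with $p$ auxiliary variables has accuracy $\varepsilon_S$ on $R_S$ for every $S\in\mathcal S$, and is exact on every $R_S$ with $|S\triangle S_0|\le p$. Moreover, at the points $(x_b,y_b)$ we have $\nabla_yF=0$, and $\nabla_x^2F$ is negative definite.

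**REMARK:** Part (a) imposes no optimality condition on $y_b$. Its proof uses only right-hand sides at which strict complementarity holds.

**PROOF OF (a).** Take $S_0$ from Lemma 1. Define the $C^{r-1}$ map

$$E(y,b)=\big(\nabla_xF(x_S(b),y,b),\ \ \nabla_bF(x_S(b),y,b)-\lambda_S(b)\big).\tag{2.4}$$

Since $\nabla F$ is locally Lipschitz, (1.2) gives $|E(y_b,b)|\le C|b|\varepsilon(|b|)$ on $R_S$. In particular $E(0,0)=0$. The derivative of $E$ with respect to $b$ at the origin is $M_S$, which has rank at least $h$.

Choose a vector of $\mathcal C_S$ outside $\ker M_S$, and extend it to an $h$-dimensional subspace $Z$ on which $M_S$ is injective. Let $E'$ consist of $h$ components of $E$ whose derivative along $Z$ is invertible. Apply the inverse function theorem to $(y,b)\mapsto(y,E'(y,b))$ on $\mathbb R^p\times Z$. It gives a $C^{r-1}$ map $\tau$ into $Z$ such that, near the origin,

$$|b-\tau(y)|\le C|E'(y,b)| .$$

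Thus $|b-\tau(y_b)|\le C|b|\varepsilon(|b|)$ for all small $b$ in an open cone of $Z$. Lemma 2 gives (1.3). □

**PROOF OF (b).** We first build an exact function with $d$ auxiliary variables $u\in\mathbb R^D$. We then let $y$ run through $p$-dimensional slices of the $u$-space.

*The exact function.* Let $\Lambda(x)$ be Fletcher's multiplier estimate, the least squares solution of $\nabla f(x)=\sum_{i\in I}\Lambda_i\nabla g_i(x)$. It is smooth near $x^*$, and $\Lambda(x(b))=\lambda_I(b)$. Put $c_i=g_i(x)-b_i+u_i$, with $u_i=0$ for $i\in B$, and define

$$F^0(x,u,b)=f(x)-\sum_{i\in B\cup S_0}\Big(\Lambda_i(x)c_i+\frac k2c_i^2\Big)-\sum_{i\in D\setminus S_0}u_i\,(g_i(x)-b_i).\tag{2.5}$$

Let $u_i(b)=b_i-g_i(x(b))$ for $i\in S_0$, and $u_i(b)=\lambda_i(b)$ for $i\in D\setminus S_0$. Then $u(b)\ge0$ and $u(b)=O(|b|)$. At $(x(b),u(b),b)$ the $c_i$ in (2.5) vanish, and

$$F^0=v(b),\quad\nabla_xF^0=0,\quad\nabla_bF^0=\lambda(b),\quad
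\frac{\partial F^0}{\partial u_i}=\begin{cases}-\lambda_i(b),&i\in S_0,\\ b_i-g_i(x(b)),&i\notin S_0.\end{cases}\tag{2.6}$$

In particular $\nabla_uF^0(x^*,0,0)=0$. For $b\in R_S$ and $T=S\triangle S_0$, the vector $u(b)$ is supported on $T$, and $\partial F^0/\partial u_i=0$ for $i\in T$.

At $(x^*,0,0)$ the Hessian form of $F^0$ in $(x,u_{S_0})$ is

$$\xi^TH\xi-2\sum_{i\in B\cup S_0}(\nabla\Lambda_i\cdot\xi)\,\dot c_i-k\sum_{i\in B\cup S_0}\dot c_i^{\,2},\qquad\dot c_i=\nabla g_i\cdot\xi+\dot u_i .$$

By (ii) it is negative definite on the subspace $\dot c=0$. It is therefore negative definite on the whole space for large $k$; this is the argument of [1, Theorem 1]. Fix such a $k$.

If $p=0$, no gauge satisfies (1.3), and $F^0(x,0,b)$ proves the assertion. Let $p\ge1$.

*Freezing coordinates.* Let $S$ belong to $\mathcal S$ or satisfy $|S\triangle S_0|\le p$. Partition $T$ into $T'$ and $T''$ with $|T'|=\min(p,|T|)$. Set $u=0$ off $T$, and freeze $u_{T''}=\alpha$.

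The Hessian of $F^0$ in $(x,u_{T'})$ at $(x^*,0,0)$ consists of a negative definite block, bordered by the independent gradients $-\nabla g_i$, $i\in T'\setminus S_0$, with a zero corner. It is nonsingular. Hence there is a locally unique stationary point $\zeta_S(\alpha,b)=(x,u_{T'})$, smooth in $(\alpha,b)$. By (2.6),

$$\zeta_S(u_{T''}(b),b)=(x(b),u_{T'}(b))\qquad(b\in R_S).\tag{2.7}$$

Choose $C_0$ so that $|u(b)|\le C_0|b|$, and so that $|\zeta_S(\alpha,b)-(x^*,0)|\le C_0|b|$ whenever $0\le\alpha\le u_{T''}(b)$.

*The slices.* For each such $S$ and each $\rho=2^{-j}$, $j\ge1$, list pairs $(\rho,a)$ as follows. The map $a(t)$ has $t_1,\dots,t_{|T'|}$ as its $T'$-coordinates and vanishes off $T$. Its $T''$-coordinates are constants in $[0,1]$, running over all multiples of $\eta=\varepsilon_S(\rho/(2C_0))$.

This gives at most $(2/\eta)^{h-p}$ pairs, or a single pair if $T''$ is empty. By (1.3) and monotonicity, the complete list $(\rho_\nu,a_\nu)$ satisfies the hypothesis of Lemma 3. Apply that lemma with $z=(x-x^*,b)$, and put

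$$F(x,y,b)=F^0(x,\hat u(y,z),b).$$

Given a small nonzero $b\in R_S$, choose $\rho$ with $C_0|b|\le\rho<2C_0|b|$. Round the coordinates of $u_{T''}(b)$ down to multiples of $\rho\eta$, and call the result $\alpha$. Then

$$|\alpha-u_{T''}(b)|\le C|b|\,\varepsilon_S(|b|).\tag{2.8}$$

Let $(x_b,u_{T'})=\zeta_S(\alpha,b)$. The full vector $u$ equals $\rho_\nu a_\nu(t)$ for a listed pair with $\rho_\nu=\rho$ and some $|t|\le1$. Put $y_b=y_\nu+\ell_\nu t$.

As $b\to0$ we have $\nu\to\infty$, so $y_b\to0$ and $|z|=O(\rho_\nu)=o(\ell_\nu)$. Near $(x_b,y_b,b)$, therefore, $\hat u$ depends only on $y$, and only its $T'$-coordinates vary. At that point it follows that $\nabla_xF=0$, $\nabla_yF=0$ and $\nabla_bF=\nabla_bF^0$, and that $\nabla_x^2F$ is negative definite. Now (2.6), (2.7) and (2.8) give (1.2). If $T''$ is empty, nothing is rounded and the error is zero. □

## III. Discussion

Theorem 1 has three direct consequences.

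**Exactness.** An exact function has every accuracy, including those that violate (1.3). So some $C^r$ function with $p$ auxiliary variables is exact on all regions of a given family if and only if the family lies in a Hamming ball of radius $p$. The largest possible number of regions is

$$\sum_{j\le p}\binom dj .$$

**Rates.** Let $1\le p<h$ and $\gamma=p/((r-1)(h-p))$. At distance $h$ from the center, the error

$$O\big(|b|^{1+\gamma}\log^a(1/|b|)\big)$$

is attainable if and only if $a>1/(h-p)$. Every power below $1+\gamma$ is attainable, and $1+\gamma$ itself is not.

**Infinite differentiability.** Theorem 1 holds for $C^\infty$ functions if (1.3) is required for every finite $r$. Necessity is immediate, since $S_0$ does not depend on $r$. For sufficiency, choose $q_\nu\to\infty$ so slowly that $\sum\rho_\nu^{p/q_\nu}<\infty$, and take $\ell_\nu$ in Lemma 3 comparable to $\rho_\nu^{1/q_\nu}$. The estimates there then hold for every $r$. Thus for $1\le p<h$ the relative error of a $C^\infty$ function can tend to zero, but not as fast as any positive power of $|b|$.

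Two hypotheses of part (a) deserve comment. First, a Lipschitz gradient is not enough. Take $S_0=D$ in (2.5) and maximize over $u\ge0$. Each term with $i\in D$ becomes

$$-\frac1{2k}\Big(\max\{0,\Lambda_i+k(g_i-b_i)\}^2-\Lambda_i^2\Big).$$

The result is a function of the kind used in [5]. It has a locally Lipschitz gradient and, by (2.6), is exact on every region with $p=0$.

Second, $y_b$ must have a common limit. Otherwise a single variable could name the active set: assign a separate interval of $y$ to each $S$, and use there the function $F^0(x,0,b)$ with center $S$.

Finally, for the usual extended Lagrangians $F=f(x)+\Psi(g_I(x)-b_I,y)$, the condition on $\nabla_bF$ in (1.2) is automatic. Stationarity in $x$ gives $\nabla_{b_I}F=\Lambda(x_b)$, and $\Lambda$ is Lipschitz. For these functions part (a) bounds the error in the solution alone.

## IV. Duality

In (2.5) the variables outside $S_0$ are dual variables, like $\beta$ in (1.1), and those in $S_0$ are slacks. Theorem 1(b) provides a suitable stationary point, but the function has many others. We now ask for the point to be selected by maximization. No convergence of $y$ need then be assumed, and the center is forced to be $D$.

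A *$C^r$ penalty function* consists of a compact neighborhood $N$ of $x^*$, a nonempty compact set $Y\subset\mathbb R^p$, and a function $F$ that is $C^r$ near $N\times Y\times\{0\}$. Put

$$w(b)=\max_{N\times Y}F(\cdot,\cdot,b).$$

It has *penalty accuracy $\varepsilon$ on $R_S$* if, for all small nonzero $b\in R_S$ and every maximizer $(x_b,y_b)$,

$$|x_b-x(b)|\le C|b|\,\varepsilon(|b|),\qquad|w(b)-v(b)|\le C\big(|b|\,\varepsilon(|b|)\big)^2 .$$

Nothing is assumed about multipliers.

**THEOREM 2.** Assume (i) and (ii), and let a gauge $\varepsilon_S$ be given for every $S\subseteq D$. There is a $C^r$ penalty function with $p$ auxiliary variables and penalty accuracy $\varepsilon_S$ on each $R_S$ if and only if $\varepsilon_S$ satisfies (1.3) whenever $h=|D\setminus S|>p$.

**PROOF:** *Necessity.* The regions cover a neighborhood of zero, so $w(b)=v(b)+o(|b|^2)$. Fix $S$ with $h>p$, and define

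$$G(y,b)=F(x_S(b),y,b)-f(x_S(b)),\qquad Y_0=\{y\in Y:G(y,0)=0\}.$$

The function $f-\lambda^*\cdot g$ is stationary at $x^*$, and the constraints in $B$ are active at both $x(b)$ and $x_S(b)$. Hence $v(b)$ and $f(x_S(b))$ both equal $f(x^*)+\lambda^*\cdot b+O(|b|^2)$. For $y\in Y$ this gives

$$G(y,b)\le w(b)-f(x_S(b))=O(|b|^2).\tag{4.1}$$

In particular $\nabla_bG(y,0)=0$ on $Y_0$.

Let $Z_0$ be the space of vectors supported on $D\setminus S$. For $b\in Z_0$ we have $x_S(b)=x^*$ and $g_B(x(b))=0$. Where $g_B=0$, the function $f$ agrees with (1.1) taken at right-hand side zero and $\beta=\lambda^*/k$. The theorem of Gould and Howe therefore gives

$$v(b)\le f(x^*)-c|x(b)-x^*|^2 .$$

Feasibility of $x(b)$ gives $|b^-|\le C|x(b)-x^*|$, where $b^-$ is the negative part of $b$. Consequently

$$G(y,b)\le-c|b^-|^2+o(|b|^2)\qquad(y\in Y,\ b\in Z_0).$$

Adding the inequalities for $b$ and $-b$ shows that $\nabla_b^2G(y,0)$ is negative definite on $Z_0$, uniformly for $y\in Y_0$.

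The vector of $Z_0$ with all its $D\setminus S$ coordinates equal to one lies in the closure of $\mathcal C_S$. We can therefore tilt $Z_0$ slightly to an $h$-dimensional space $Z$ that meets $\mathcal C_S$, keeping these Hessians uniformly negative definite.

For $y$ near the compact set $Y_0$, the function $G(y,\cdot)$ is then uniformly strongly concave on a small ball of $Z$, and has a unique stationary point $\tau(y)$ there. The map $\tau$ is $C^{r-1}$, and

$$|b-\tau(y)|\le C|\nabla_ZG(y,b)| .\tag{4.2}$$

Let $b$ be small and in a narrow open cone of $Z$ about a vector of $\mathcal C_S$. Put $\delta=|b|\varepsilon_S(2|b|)$, and take a maximizer $(x_b,y_b)$. Since $x_b$ is interior to $N$, we have $\nabla_xF=0$ there. Replacing $x_b$ by $x(b)$ thus changes $F$ by $O(\delta^2)$, so

$$G(y_b,b)\ge-C\delta^2 .$$

Together with (4.1), this puts every cluster point of $y_b$ as $b\to0$ in $Y_0$.

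Since $\delta=o(|b|)$, every $b'\in Z$ within $\delta$ of $b$ lies in $R_S$. Hence

$$G(y_b,b')\le w(b')-v(b')\le C\delta^2 .$$

A step of length $\delta$ along the gradient, with Taylor's theorem, now gives $|\nabla_ZG(y_b,b)|\le C\delta$. By (4.2), Lemma 2 applies with the gauge $\varepsilon_S(2\,\cdot)$. A change of variable yields (1.3).

*Sufficiency.* The condition for $S=\emptyset$ forces $p\ge1$. Repeat the construction of Theorem 1(b) with $S_0=D$, using $t_i^2$ in place of $t_i$ in the maps $a_\nu$. Then $\hat u\ge0$.

Take $Y=[0,1]^p$ and a small ball $N$. The function $F^0$ is strongly concave in $(x,u)$ near $(x^*,0,0)$, and $\hat u$ may be taken small. So (2.6) and complementary slackness give

$$F(x,y,b)\le v(b)-\lambda_D(b)\cdot\hat u-c|x-x(b)|^2\le v(b)-c|x-x(b)|^2 .\tag{4.3}$$

For small nonzero $b\in R_S$, obtain $\tilde u$ from $u(b)$ by rounding its $T''$-coordinates as before. Some $y\in Y$ gives $\hat u=\tilde u$ at $x=x(b)$. Since $\lambda_i(b)=0$ on $T=D\setminus S$,

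$$w(b)\ge F^0(x(b),\tilde u,b)=v(b)-\frac k2|\tilde u-u(b)|^2 .$$

This inequality, (2.8) and (4.3) give both required estimates. □

## V. Example

Take $n=m$ and consider

$$\max\ -\tfrac12|x|^2,\quad\text{s.t. }x\le b .$$

Here $d=m$, $x_i(b)=\min(b_i,0)$ and $\lambda_i(b)=\max(-b_i,0)$. The regions are the orthants.

Keeping $p$ of the dual variables in (1.1), and setting the others to zero, gives exactness on $2^p$ orthants. The best smooth function is exact on $\sum_{j\le p}\binom mj$ of them.

For $m=2$ and $p=1$, a $C^r$ function can be exact on any three quadrants. On the fourth it can then attain the error

$$O\big(|b|^{r/(r-1)}\log^a(1/|b|)\big)$$

precisely when $a>1$. For a penalty function with some penalty accuracy on all four quadrants, the limitation falls on $b\ge0$, where the constraints do not affect the solution at all.

The example also shows why a condition on multipliers or values is needed when $F$ is arbitrary. The polynomial

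$$F(x,b)=\sum_i\Big(\frac{x_i^3}3-\frac{b_ix_i^2}2\Big)$$

has no auxiliary variables, and $x(b)$ is a strict local maximizer whenever all $b_i\ne0$. There, however, $\nabla_bF=O(|b|^2)$ and $F=O(|b|^3)$. So it misses the leading terms of both $\lambda(b)$ and $v(b)$.

## VI. Application

Theorem 1 shows that exactness fails somewhere in each region far from the center. In fact it fails almost everywhere there.

**THEOREM 3.** Assume (i) and (ii). Let $F$ be $C^2$ near $(x^*,0,0)$, with $p$ auxiliary variables, and take $S_0$ from Lemma 1. There is $\kappa>0$ such that, whenever $|S\triangle S_0|>p$, for almost every $b\in R_S$ with $|b|<\kappa$ no $y$ with $|y|<\kappa$ satisfies

$$\nabla_xF(x(b),y,b)=0,\qquad\nabla_bF(x(b),y,b)=\lambda(b).$$

**PROOF:** These equations say that the map $E$ of (2.4) vanishes at $(y,b)$. By Lemma 1, some $p+1$ components of $E$ have independent gradients near the origin. Their common zero set there is empty or a $C^1$ manifold of dimension $m-1$. Its projection on the $b$-space has measure zero. There are finitely many sets $S$, so one $\kappa$ serves for all. □

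In the example of Section V, draw $b$ uniformly from a sufficiently small cube centered at zero. The probability that some $y$ with $|y|<\kappa$ reproduces the solution and its multipliers is at most

$$2^{-m}\sum_{j\le p}\binom mj ,$$

and the function of Theorem 1(b) attains this value. If $p\le(\frac12-\theta)m$ with $\theta>0$, Hoeffding's inequality bounds the probability by $e^{-2\theta^2m}$. If $p\ge(\frac12+\theta)m$, the attained probability is at least $1-e^{-2\theta^2m}$. For large $m$, about half of the dual variables in (1.1) are thus necessary and sufficient for exactness at most small right-hand sides of this example.
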